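# The Limits of Endorser-Based Edge Modification in Multi-Issue Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinate et al. showed that, in the Friedkin–Johnsen model, moving weight from a non-endorser of a stubborn agent to an endorser raises that agent's influence centrality for all parameter values. They left the multi-issue case open. We determine how far their rule extends in the concatenated model, with weights and stubbornness fixed across issues. If every stubborn agent has stubbornness at least $\mu<1$, the rule does no harm on issues $k\le 1/(1-\mu)$, and a four-agent network shows that it can do harm on every later issue. We characterise the Kron-reduced graphs that guarantee the rule on all issues. On strongly 3-connected networks with at least four stubborn agents, no edge modification of any kind has a parameter-free guarantee on any issue after the first. We also find the exact worst-case loss factor of the rule, which grows exponentially in $k$ for a partially stubborn agent. Finally, two Hankel inequalities describe all possible effects of the rule, up to scaling and closure. In particular, cumulative influence always increases.

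## I. Introduction

In the Friedkin–Johnsen (FJ) model [2], agents average the opinions of their neighbours, and stubborn agents also keep some weight on their initial opinions. The share of the average final opinion due to one agent is its influence centrality, or social power. Many groups deliberate repeatedly, with each discussion starting from the outcome of the last. This leads to the concatenated FJ model [3], [5], which has been used to describe climate negotiations [4]. An intervention in such a network affects every later discussion.

### A. Motivation

Shrinate, Seshadri, Tripathy, Behera, Wang and Johansson [1] model a recommendation as an edge modification $(a,b,d)$, in which agent $b$ shifts some weight from $d$ to $a$. Their Theorem 4 states that the influence centrality of a stubborn agent $s$ increases whenever $a$ is an endorser of $s$ and $d$ is not. We call this the *endorser rule*. It needs no knowledge of weights or stubbornness, and it underlies their heuristic for influence maximisation. They propose extending it to multi-issue models. We identify which parts of this extension are possible for concatenated issues.

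### B. Related literature

The closest work is [1], which concerns a single issue, as does the link-addition problem in [6]. For the concatenated model, [3] studies consensus and [5] studies agents that choose their stubbornness to gain social power. Changes of weights over issue sequences are considered in [7], for the different DeGroot–Friedkin model. We know of no earlier analysis of the endorser rule beyond one issue.

Similar questions arise for centrality measures. Chien et al. [8] proved that redirecting transitions towards a state of a regular Markov chain increases its stationary probability. Our positive statement on cumulative influence is a finite-horizon relative of theirs. PageRank can lose this monotonicity when the new link is reciprocated [9], whereas the failures below need no reciprocation. Conditions for monotonicity of distance-based centralities appear in [10].

The random-walk reading of the FJ model is standard [11]. So are uniformisation, Erlang approximation of a delay, the coupling of birth–death chains [12], and the moment theory in Lemma 1 [13].

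### C. Contributions

We represent influence on issue $k$ as the probability that a random walk is at $s$ when a Poisson clock rings for the $k$th time. The endorser rule makes every visit to $s$ happen earlier. This helps at the first ring, but it can make the walk leave $s$ before a later one. Our results are as follows.

- First, we find the exact number of issues for which a lower bound on stubbornness protects the rule (Theorem 1).
- Second, we characterise the Kron-reduced graphs that protect it for all parameters (Theorem 2). For strongly connected networks, these are the paths with $s$ at one end. On strongly 3-connected networks with at least four stubborn agents, no other topological rule can replace it (Theorem 3).
- Third, we determine its possible effects on $K$ consecutive issues, up to scaling and closure, and hence all linear objectives that it never decreases (Theorem 4 and Corollary 1).
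- Finally, we find the exact worst-case loss factor (Theorem 5). The same factor is the exact price of restricting influence maximisation to endorsers, when the weights assigned by $s$ are left unchanged (Corollary 2).

### D. Organisation of the paper

Sec. II collects preliminaries and Sec. III states the problems. Sec. IV treats the sign of the change in influence, and Sec. V treats its size. Sec. VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Notations

The vector $e_i$ is the $i$th standard basis vector and $\mathbf 1$ is the all-ones vector. For a matrix $H$, we write $H[\alpha,\gamma]$ for the submatrix with rows $\alpha$ and columns $\gamma$, and $H[\alpha]=H[\alpha,\alpha]$. The symbol $H^k_{ij}$ denotes an entry of $H^k$.

### B. Graph theory

A network is a weakly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ agents, with self-loops allowed. Its weight matrix $W$ is row-stochastic, and $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$. In that case $i$ *follows* $j$. A *route* is a sequence of one or more agents in which each follows the next. Thus routes run against the edges.

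The digraph is *strongly 3-connected* if it stays strongly connected after deleting any set of at most two agents. We use Menger's theorem [14] in the following form. If no single agent meets all routes from one set of agents to another, then two such routes are vertex-disjoint.

### C. Moment sequences

Let $\mathcal Q_K$ be the closed convex cone generated by the vectors $(1,\tau,\dots,\tau^{K-1})$ with $\tau>0$.

**Lemma 1** (see [13]). *A vector $(q_0,\dots,q_{K-1})$ belongs to $\mathcal Q_K$ if and only if*
$$[q_{i+j}]_{0\le i,j\le (K-1)/2}\succeq0,\qquad [q_{i+j+1}]_{0\le i,j\le (K-2)/2}\succeq0. \tag{1}$$

*Proof.* The dual cone consists of the polynomials of degree less than $K$ that are non-negative on $[0,\infty)$. These are the polynomials $S_0+\tau S_1$, where $S_0,S_1$ are sums of squares and both terms have degree less than $K$. Dualising again gives (1). ∎

## III. Problem Formulation

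### A. Concatenated FJ model

Let $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$ with $\beta_i\in[0,1]$, and let $\mathcal S=\{i:\beta_i>0\}$ be the set of stubborn agents. Fix $s\in\mathcal S$. The other stubborn agents are its *rivals*. As in [1], all networks satisfy the following assumption.

**Assumption 1.** Every agent has a route to a stubborn agent.

On each issue, opinions evolve as
$$\mathbf x(\ell+1)=(I-\beta)W\mathbf x(\ell)+\beta\mathbf x(0).$$
They converge to $V\mathbf x(0)$, where
$$F=(I-(I-\beta)W)^{-1}=\sum_{\ell\ge0}((I-\beta)W)^\ell,\qquad V=F\beta .$$
The final opinions on one issue are the initial opinions on the next. Throughout, $W$ and $\beta$ are the same for all issues.

The *influence centrality of $s$ on issue $k$* is the weight of its original opinion in the average outcome of that issue:
$$c_s^{(k)}=\mathbf 1^Ty^{(k)}/n,\qquad y^{(k)}=V^ke_s .$$
The case $k=1$ is the measure in [1]. Note that $y^{(0)}=e_s$ and
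$$y^{(k)}=\beta y^{(k-1)}+(I-\beta)Wy^{(k)} . \tag{2}$$

### B. Edge modifications

Let $a,b,d$ be distinct agents with $\beta_b<1$, and let $0<w<w_{bd}$. The modification $(a,b,d)$ replaces $W$ by $W+we_b(e_a-e_d)^T$. It is applied before the first issue and remains in place. The modifications in a set act on distinct edges $(d,b)$. Hats mark quantities after modification, and
$$\delta_k=\hat c_s^{(k)}-c_s^{(k)} .$$

**Definition 1** ([1]). An agent is an *endorser* of $s$ if every route from it to a stubborn agent contains $s$. An *endorser modification* is one in which $a$ is an endorser and $d$ is not.

In particular, $s$ is an endorser and its rivals are not. Endorser modifications preserve Assumption 1 and the set of endorsers. By [1, Theorem 4], every non-empty set of them has $\delta_1>0$.

**Example 1.** Let $b$ follow $j$, let $j$ follow $s$, let $s$ follow $t$, and let $t$ follow itself, all with weight 1. Agent $b$ is non-stubborn, and the others have stubbornness $\mu\in(0,1)$. By (2),
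$$y_t^{(k)}=0,\qquad y_s^{(k)}=\mu^k,\qquad y_j^{(k)}=k(1-\mu)\mu^k .$$
The endorser modification $(s,b,j)$ affects only the entry of $b$, so
$$\delta_k=\frac w4\,\mu^k\big(1-k(1-\mu)\big). \tag{3}$$
Recommending $s$ therefore lowers its influence on every issue $k>1/(1-\mu)$.

### C. Problems of interest

**Problem 1:** *Which conditions on stubbornness or topology preserve the endorser rule on issue $k$? Can another topological rule replace it?*

**Problem 2:** *Which linear combinations of $c_s^{(1)},\dots,c_s^{(K)}$ obey the rule in every network?*

**Problem 3:** *How much influence can be lost by applying the rule, or by optimising only over endorser modifications?*

## IV. Edge Modifications and Influence over Issues

### A. Kron reduction and a random walk

Eliminating the non-stubborn agents by Kron reduction gives the stochastic matrix
$$\bar W=W[\mathcal S]+W[\mathcal S,\mathcal S^c](I-W[\mathcal S^c])^{-1}W[\mathcal S^c,\mathcal S].$$
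The *reduced graph* $\mathcal H$ has node set $\mathcal S$ and an arc $i\to j$ when $i\ne j$ and $\bar w_{ij}>0$. Equivalently, some route from $i$ to $j$ has only non-stubborn agents in its interior. Hence $\mathcal H$ depends only on $\mathcal G$ and $\mathcal S$.

Put $\theta_i=(1-\beta_i)/\beta_i$ for $i\in\mathcal S$, and $A=\operatorname{diag}(\theta_i)(I-\bar W)$. The same elimination in $V=\beta+(I-\beta)WV$ gives $V[\mathcal S]=(I+A)^{-1}$. Since the columns of $V$ outside $\mathcal S$ vanish,
$$V^k[\mathcal S]=(I+A)^{-k}. \tag{4}$$

Consider a walk with transition matrix $W$. Visits to non-stubborn agents take no time. Each visit to $i\in\mathcal S$ takes an independent exponential time of rate $\theta_i$, which is infinite if $\theta_i=0$. By Assumption 1, the position $X(\tau)\in\mathcal S$ is defined for all $\tau\ge0$. It is a Markov chain with generator $-A$. Let $\Gamma_1<\Gamma_2<\cdots$ be the rings of an independent Poisson clock of rate 1.

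**Lemma 2.** *For $k\ge1$, we have $V^k_{ij}=\Pr_i(X(\Gamma_k)=j)$.*

*Proof.* The clock rings during a given visit to $i$ with probability $\beta_i$. Conditioning on the first visit shows that the probabilities for $k=1$ solve $V=\beta+(I-\beta)WV$, which has a unique solution. Memorylessness gives the powers. ∎

Thus, for $k\ge1$, the entry $y_i^{(k)}$ is the mean of $y^{(k)}$ at the first stubborn agent met from $i$. For an endorser, this agent is always $s$. For a non-endorser, it is a rival with positive probability.

**Lemma 3.**

1. *Moving weight from one endorser to another, in any row of $W$ and preserving Assumption 1, changes no $y^{(k)}$.*
2. *Suppose that $y_j^{(\ell)}\le y_s^{(\ell)}$ for all rivals $j$ and $1\le\ell\le k$. Then every non-empty set of endorser modifications has $\delta_k\ge0$. If the assumed inequalities are strict, then $\delta_k>0$.*

*Proof.* Subtracting (2) for the two networks gives
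$$\hat y^{(\ell)}-y^{(\ell)}=\hat V\big(\hat y^{(\ell-1)}-y^{(\ell-1)}\big)+\hat F(I-\beta)(\hat W-W)y^{(\ell)} .$$
Each transfer contributes $w(y_a^{(\ell)}-y_d^{(\ell)})e_b$ to $(\hat W-W)y^{(\ell)}$. The coefficient is zero in case 1. In case 2 it is non-negative, and it is positive under strict inequalities. Both claims follow by induction, since $\hat V\ge0$ and $\hat F\ge I$ entrywise. ∎

### B. The safe number of issues

**Theorem 1.** *Let $\mu\in(0,1)$ and $k\ge1$. The following are equivalent:*

1. *In every network whose stubborn agents all have stubbornness at least $\mu$, every set of endorser modifications has $\delta_k\ge0$.*
2. *$k\le1/(1-\mu)$.*

The proof is in Appendix-A.

Hence no network fails earlier than Example 1. Stubbornness at least $0.9$ protects exactly ten issues, whereas a lower bound below $1/2$ protects only the first.

### C. Topology-based edge modifications

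We next ask for guarantees that depend only on $\mathcal G$ and $\mathcal S$. All choices of parameters in this subsection keep both fixed.

**Definition 2.** The reduced graph $\mathcal H$ is an *$s$-chain* if it has distinct nodes $s=j_0,j_1,\dots,j_r$, with $r\ge0$, such that:

- (i) each $j_i$ with $i<r$ is joined to $j_{i+1}$ in both directions, and has no arcs except to and from its neighbours in this sequence;
- (ii) the arcs between $j_r$ and the nodes outside the sequence either all leave $j_r$ or all enter $j_r$.

**Theorem 2.** *Consider a network with reduced graph $\mathcal H$.*

1. *If $\mathcal H$ is an $s$-chain, every non-empty set of endorser modifications has $\delta_k>0$, for all $k\ge1$ and all parameters.*
2. *Otherwise, there is a rival $j$ with the following property. Attach one non-stubborn agent $b$ that follows only $j$, which leaves $\mathcal H$ unchanged. For every choice of weights and every $k\ge2$, some stubbornness values give $\delta_k<0$ for the endorser modification $(s,b,j)$.*

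The proof is in Appendix-A.

The reduced graphs that guarantee the rule on issue 2 thus guarantee it on all issues. They include those with only two stubborn agents, and those in which $s$ has no route to a rival. If $\mathcal G$ is strongly connected, then $\mathcal H$ is an $s$-chain exactly when it is a bidirected path with $s$ at one end.

One might hope to repair the rule by choosing $a$ and $d$ differently. In well-connected networks this is impossible.

**Theorem 3.** *Let $\mathcal G$ be strongly 3-connected with $|\mathcal S|\ge4$. Fix $k\ge2$ and $\zeta\in(0,1)$. For any distinct agents $a,b,d$ with $(d,b)\in\mathcal E$, the modification $(a,b,d)$ with $w=\zeta w_{bd}$ has $\delta_k<0$ for some weights and stubbornness values, and $\delta_k>0$ for others.*

The proof is in Appendix-A. Theorems 1–3 address Problem 1.

### D. What survives in every network

Although individual issues lose their guarantee, the changes $\delta_k$ constrain one another. Define
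$$q_i=i!\,(\delta_1+\dots+\delta_{i+1}),\qquad 0\le i<K. \tag{5}$$

**Theorem 4.** *Let $K\ge1$.*

1. *For every network and every non-empty set of endorser modifications, the numbers $q_i$ are positive and satisfy (1).*
2. *Conversely, let $\delta\in\mathbb R^K$ be any vector whose transform (5) satisfies (1). Then $\delta$ is a limit of positive multiples of vectors $(\delta_1,\dots,\delta_K)$ produced by single endorser modifications.*

The proof is in Appendix-B.

The inequality $\delta_1>0$ of [1] is therefore the first in a sequence. The next two are
$$\delta_1+\delta_2>0,\qquad 2\delta_1(\delta_1+\delta_2+\delta_3)\ge(\delta_1+\delta_2)^2 .$$
Positivity of the $q_i$ says that cumulative influence always increases. The following corollary solves Problem 2.

**Corollary 1.**

1. *Let $\lambda_1,\dots,\lambda_K\in\mathbb R$ and $\lambda_{K+1}=0$. Endorser modifications never decrease $\sum_k\lambda_kc_s^{(k)}$, in any network, if and only if*
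$$\sum_{i=0}^{K-1}(\lambda_{i+1}-\lambda_{i+2})\frac{\tau^i}{i!}\ge0\quad\text{for all }\tau\ge0 .$$
2. *For each $J\subseteq\{2,\dots,K\}$, some network has an endorser modification with $\delta_k<0$ for $k\in J$ and $\delta_k>0$ for all other $k\le K$.*

*Proof.* Summation by parts gives $\sum_k\lambda_k\delta_k=\sum_i(\lambda_{i+1}-\lambda_{i+2})q_i/i!$. By Theorem 4 and Lemma 1, this is always non-negative exactly when it is non-negative on the generators of $\mathcal Q_K$. This proves the first claim.

The vector $\delta=(1,0,\dots,0)$ gives $q_i=i!=\int_0^\infty\tau^ie^{-\tau}d\tau$, so its Hankel matrices are positive definite. Hence every vector $(1,\pm\varepsilon,\dots,\pm\varepsilon)$ satisfies the condition of Theorem 4 for small $\varepsilon$. A sufficiently close approximation has the same signs. ∎

All non-negative, non-increasing sequences $\lambda$ pass the test. So do some others, such as $(3,1,2)$, whose polynomial is $2-\tau+\tau^2$.

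## V. Influence Maximisation Using Endorsers

### A. The worst-case loss

For $\sigma\in(0,1]$ and $k\ge1$, define
$$M_k(\sigma)=\max_{\tau\ge0}\;e^{-\tau}\sum_{i=0}^{k-1}\frac{(\tau/\sigma)^i}{i!}. \tag{6}$$

**Theorem 5.** *Let $\beta_s=\sigma$ and $k\ge1$.*

1. *In every network, every set of endorser modifications satisfies*
$$\hat c_s^{(k)}\ge c_s^{(k)}/M_k(\sigma).$$
2. *For all $\zeta\in(0,1)$ and $\varepsilon>0$, some network has a single endorser modification, with $w=\zeta w_{bd}$, for which*
$$c_s^{(k)}\ge\sigma^kM_k(\sigma)-\varepsilon,\qquad \hat c_s^{(k)}\le\sigma^k+\varepsilon .$$

The proof is in Appendix-B.

We have $M_1(\sigma)=M_k(1)=1$, so the rule is safe on the first issue and for a fully stubborn agent. On the second issue, $M_2(\sigma)=e^{\sigma-1}/\sigma$ is already unbounded as $\sigma\to0$. In general,
$$\frac{\sigma^{1-k}}{e\sqrt k}\le M_k(\sigma)\le\sigma^{1-k},$$
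where the lower bound uses the last term of (6) at $\tau=k-1$. For instance, taking $\tau=8$ shows that $M_{10}(1/2)>129$.

**Remark 1.** The loss can be almost total. Take $\sigma=1-k^{-3/4}$, so that $\sigma^k\to0$. Let $P$ be a Poisson variable of mean $k-k^{2/3}$. By Chebyshev's inequality, $0<k-P\le2k^{2/3}$ with probability tending to 1. Therefore
$$\sigma^kM_k(\sigma)\ge\mathbb E\big[\sigma^{k-P};\,P<k\big]\to1 .$$
For every $\varepsilon>0$ and every large $k$, one endorser modification can thus reduce $c_s^{(k)}$ from above $1-\varepsilon$ to below $\varepsilon$, however small $\zeta$ is.

### B. The price of the endorser-based heuristic

Algorithm 3 of [1] reduces its search space by always choosing $a$ to be an endorser. We now bound every method that shares this restriction.

Fix $k$ and $\zeta$, and use $w=\zeta w_{bd}$ throughout. Let $\mathrm{OPT}_N$ be the largest $\hat c_s^{(k)}$ attainable by at most $N$ modifications with $b\ne s$. Let $\mathrm{END}_N$ be the largest value attainable by at most $N$ endorser modifications.

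**Corollary 2.** *For all $N,k\ge1$, $\zeta\in(0,1)$ and $\sigma\in(0,1]$, every network with $\beta_s=\sigma$ satisfies*
$$\mathrm{OPT}_N\le M_k(\sigma)\,\mathrm{END}_N .$$
*No smaller factor has this property.*

The proof is in Appendix-B. Together with Theorem 5, it solves Problem 3.

In the extremal networks, one recommendation of a *rival* outperforms any number of recommendations of $s$, by a factor approaching $M_k(\sigma)$. The lower bound holds regardless of computing power or knowledge of the parameters.

## VI. Conclusion

In the concatenated FJ model with fixed parameters, the endorser rule of [1] always increases cumulative influence. For an individual later issue, we have found the exact stubbornness bound and the exact class of reduced graphs that protect it. Without such protection, the worst-case loss factor is $M_k(\beta_s)$.

The networks approaching this factor use many stubborn agents, and the exact factor for a fixed number of them remains open. The counterexamples also apply when stubbornness is allowed to vary between issues, but we do not claim the positive results in that setting. Logically coupled issues [15] are not treated here.

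## Appendix-A

***Proof of Theorem 1.*** If $k>1/(1-\mu)$, then (3) is a counterexample to statement 1.

Suppose that $k(1-\mu)\le1$, and put $\theta=(1-\mu)/\mu$. Since $\theta_i\le\theta$ for all $i\in\mathcal S$, the matrix $Q=I-A/\theta$ is stochastic. Moreover, $I+A=\mu^{-1}(I-(1-\mu)Q)$. By (4),
$$V^k[\mathcal S]=\sum_{\ell\ge0}\pi_\ell Q^\ell,\qquad \pi_\ell=\binom{k+\ell-1}{\ell}\mu^k(1-\mu)^\ell .$$
The coefficients are non-increasing, because
$$\frac{\pi_{\ell+1}}{\pi_\ell}=(1-\mu)\frac{k+\ell}{\ell+1}\le k(1-\mu)\le1 .$$
For a rival $j$, let $f_r$ be the probability that the chain $Q$ started at $j$ first reaches $s$ at step $r$. Then
$$y_j^{(k)}=\sum_{r\ge1}f_r\sum_{\ell\ge0}\pi_{r+\ell}Q^\ell_{ss}\le\sum_{\ell\ge0}\pi_\ell Q^\ell_{ss}=y_s^{(k)} .$$
The same holds for all earlier issues, so Lemma 3 gives $\delta_k\ge0$. ∎

The next lemma shows how, from the second issue onwards, the influence of a weakly stubborn agent can be carried by a rival.

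**Lemma 4.** *Let $j$ be a rival and $Z$ a set of other rivals, such that every agent has a route to $Z\cup\{j\}$. Assign stubbornness $1$ to the agents in $Z$, $1/2$ to $j$, and $\varepsilon$ to the rest of $\mathcal S$. Let $F^0,V^0$ be the matrices at $\varepsilon=0$. Let $h_i$ be the probability that the walk from $i$ reaches $j$ before $Z$. Then, for $k\ge2$,*
$$\lim_{\varepsilon\to0}y^{(k)}/\varepsilon=F^0_{js}\,(V^0_{jj})^{k-1}\,h . \tag{7}$$
*The scalar factor is positive if some route from $j$ to $s$ avoids $Z$.*

*Proof.* Assumption 1 holds at $\varepsilon=0$, so $F$ and $V$ are continuous there. Hence
$$y^{(k)}/\varepsilon=V^{k-1}Fe_s\to(V^0)^{k-1}F^0e_s .$$
Only the columns of $V^0$ indexed by $Z\cup\{j\}$ are non-zero, and Lemma 2 gives $V^0e_j=V^0_{jj}h$. Thus $V^0f=f_jV^0_{jj}h$ for every vector $f$ that vanishes on $Z$. Both $F^0e_s$ and $h$ vanish on $Z$, and $h_j=1$, so iteration gives (7). Positivity follows from $V^0_{jj}\ge1/2$ and the series for $F^0$. ∎

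***Proof of Theorem 2.***

**Statement 1.** Give $j_i$ height $i$, and give all other nodes of $\mathcal H$ height $r+1$. Each jump of $X$ changes the height by at most one. Start $X$ at $s$ and a second copy $X'$ at a rival $j$. Run them independently until they meet, and together afterwards.

Before meeting, the copies almost surely never jump simultaneously. Therefore $X'$ cannot reach $s$ before the first time their heights agree. If the common height at that time is at most $r$, they have met. If it is $r+1$, then $X$ has used an arc leaving the sequence. By condition (ii), no arc re-enters the sequence, so $X'$ never reaches $s$.

In all cases, $X'(\tau)=s$ implies $X(\tau)=s$. With positive probability, neither copy moves before $\Gamma_k$. Lemma 2 gives $y_j^{(k)}<y_s^{(k)}$ for every $k\ge1$, and Lemma 3 applies.

**Statement 2.** Start with the sequence $j_0=s$. Given a sequence satisfying (i), let $\mathcal I$ and $\mathcal O$ be the sets of outside nodes with an arc into and from $j_r$, respectively. Neither is empty, since $\mathcal H$ is not an $s$-chain. If they are the same singleton, append that node, which preserves (i).

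This process terminates, leaving distinct nodes $j\in\mathcal I$ and $t\in\mathcal O$. The sequence then provides a route from $j$ to $s$ avoiding $t$, and a route from $s$ to $t$ avoiding $j$.

Let $Z$ consist of $t$ and all stubborn agents with no route to $s$. Every agent has a route to $Z$, so Lemma 4 applies for any weights. The first route avoids $Z$, which makes the scalar in (7) positive. The second route gives $h_s<1=h_j$. Hence $y_s^{(k)}<y_j^{(k)}$ for small $\varepsilon>0$.

Nobody follows the attached agent $b$. The modification $(s,b,j)$ therefore changes only $y_b^{(k)}$, and it does so by $w(y_s^{(k)}-y_j^{(k)})<0$. ∎

***Proof of Theorem 3.***

**Step 1: Two routes.** Choose two rivals different from $b$. Deleting $b$ and any one other agent leaves a strongly connected digraph. By Menger's theorem, $\mathcal G-b$ has two disjoint routes from $\{a,d\}$ to these rivals. We may take them without repeated agents. Call the endpoint of the route from $d$ agent $j$, and the other endpoint $t$. Put $Z=\{t\}$.

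**Step 2: Weights.** Choose a stochastic matrix $W(0)$ with zero column $b$ and with positive entries on exactly the other edges of $\mathcal G$. Give weight at least $1-1/(3n)$ to each step of the two routes. A walk started at the beginning of either route then completes it with probability at least $2/3$. Hence, for $W(0)$,
$$h_a\le1/3,\qquad h_d\ge2/3 .$$
Let $W'$ be any weight matrix of $\mathcal G$, and set $W(\eta)=(1-\eta)W(0)+\eta W'$. For $0<\eta<1$, this is a weight matrix of $\mathcal G$.

**Step 3: The ratio of centralities.** For $\eta>0$, the digraph $\mathcal G-t$ supplies a route from $j$ to $s$. Lemma 4, applied before and after the modification, gives
$$\lim_{\varepsilon\to0}\frac{\hat c_s^{(k)}}{c_s^{(k)}}=\frac{\hat F^0_{js}}{F^0_{js}}\left(\frac{\hat V^0_{jj}}{V^0_{jj}}\right)^{k-1}\frac{\mathbf 1^T\hat h}{\mathbf 1^Th}. \tag{8}$$
At $\eta=0$, every agent still has a route to $\{j,t\}$. Thus $F^0$, $V^0$, $h$ and their modified versions are continuous there.

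At $\eta=0$ nobody follows $b$, so the modification changes only row $b$ of these quantities. In particular, it changes $h_b$ by $w(h_a-h_d)<0$. As $\eta\to0$, the second factor of (8) therefore tends to 1, and the third tends to a number below 1.

The first factor also tends to 1, as the following two cases show.

- If $b\ne s$, then $\hat F^0_{js}=F^0_{js}>0$ at $\eta=0$, since $\mathcal G-\{b,t\}$ is strongly connected.
- If $b=s$, split each route in the series for $F^0_{js}$ at its first visit to $s$. This gives $F^0_{js}=\kappa F^0_{ss}$, where $\kappa>0$ for $\eta>0$ and $\kappa$ does not depend on row $s$. The factor equals $\hat F^0_{ss}/F^0_{ss}$, and both entries equal 1 at $\eta=0$.

Choosing first $\eta$ and then $\varepsilon$ small and positive gives $\delta_k<0$. Exchanging the roles of $j$ and $t$ reverses the sign of $h_a-h_d$ and gives $\delta_k>0$. ∎

## Appendix-B

The remaining proofs use one coupling and two constructions.

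**The coupling.** Say that $\hat W$ *favours $s$ over* $W$ if $\hat w_{ij}\le w_{ij}$ for all $i$ and all $j\ne s$. After a set of endorser modifications, Lemma 3 lets us move all the added weight onto $s$, using a self-loop if necessary. This changes no $\hat y^{(k)}$. We may therefore assume that the modified matrix favours $s$ over $W$.

**Lemma 5.** *Let $\hat W$ favour $s$ over $W$, and start both walks at the same uniformly random agent. They can be coupled so that their $i$th visits to $s$ begin at times $\hat B_i\le B_i\le\infty$ and have a common duration $H_i$. Here $H_i$ is exponential of rate $\theta_s$ and independent of $(B_i,\hat B_i)$. The value $\infty$ means that the visit never occurs.*

*Proof.* From any agent, one step can be coupled so that the $\hat W$-walk either moves to $s$ or makes the same move as the $W$-walk. Use common holding times while they agree. This couples the times to reach $s$ with $\hat T_0\le T_0$. Likewise, it couples the durations of the $i$th excursions from $s$ with $\hat T_i\le T_i$. Sample all these pairs and all the $H_i$ independently, and put
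$$B_i=T_0+\sum_{\ell=1}^{i-1}(H_\ell+T_\ell).$$
Define $\hat B_i$ in the same way from the $\hat T_\ell$. ∎

**Delay lines.** A *line of delay $\tau>0$ into $v$* consists of $r$ new rivals, each of stubbornness $\tau/(\tau+r)$. Each follows only the next, and the last follows only $v$. Let $u$ be the first, called the *head*. The time needed to cross the line has mean $\tau$ and variance $\tau^2/r$. Suppose that no route from $v$ enters the line. Conditioning on the number of rings during the crossing gives
$$\lim_{r\to\infty}y_u^{(k)}=\sum_{i=0}^{k-1}e^{-\tau}\frac{\tau^i}{i!}\,y_v^{(k-i)} . \tag{9}$$

**Audiences.** An *audience* of an agent is a set of new non-stubborn agents that follow only that agent. Adding large audiences makes $c_s^{(k)}$ approach any prescribed convex combination of the existing entries of $y^{(k)}$. The same combination applies for every $k$, before and after any modification among the existing agents.

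***Proof of Theorem 4.***

**Statement 1.** Use the coupling of Lemma 5. The time spent at $s$ up to time $\tau$ is
$$L(\tau)=\sum_{i\ge1}\min\{H_i,(\tau-B_i)^+\}.$$
Hence $D(\tau)=\mathbb E[\hat L(\tau)-L(\tau)]$ is non-negative.

The densities of $\Gamma_1,\dots,\Gamma_k$ at $\tau$ sum to $\Pr(\Gamma_k>\tau)$. By Lemma 2,
$$\sum_{\ell=1}^kc_s^{(\ell)}=\int_0^\infty\Pr(\Gamma_k>\tau)\Pr(X(\tau)=s)\,d\tau=\mathbb E\,L(\Gamma_k).$$
Subtracting the two versions of this identity gives
$$q_i=\int_0^\infty\tau^ie^{-\tau}D(\tau)\,d\tau .$$
Thus $q\in\mathcal Q_K$, and (1) holds. Since $q_0=\delta_1>0$, the function $D$ is positive on a set of positive measure. Every $q_i$ is therefore positive.

**Statement 2.** Take the network and modification of Example 1. By telescoping,
$$\sum_{\ell=1}^k\big(\hat y_b^{(\ell)}-y_b^{(\ell)}\big)=w\sum_{\ell=1}^k\mu^\ell\big(1-\ell(1-\mu)\big)=wk\mu^{k+1}.$$
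Choose finitely many $\tau_\nu>0$ and probabilities $p_\nu$. For each $\nu$, attach a line of delay $\tau_\nu$ into $b$, and give its head an audience of relative size $p_\nu$. Let the audiences grow, and then let $r\to\infty$. By (9),
$$\delta_1+\dots+\delta_k\to w\sum_\nu p_\nu\sum_{i=0}^{k-1}e^{-\tau_\nu}\frac{\tau_\nu^i}{i!}(k-i)\mu^{k-i+1}.$$
Divide by $w\mu^2$ and let $\mu\to0$. Only the term $i=k-1$ survives, so
$$\frac{q_{k-1}}{w\mu^2}\to\sum_\nu p_\nu e^{-\tau_\nu}\tau_\nu^{k-1},\qquad 1\le k\le K .$$
Positive multiples of these vectors are dense in $\mathcal Q_K$. Since (5) is a linear bijection, Lemma 1 completes the proof. ∎

***Proof of Theorem 5.***

**Statement 1.** We prove the bound whenever $\hat W$ favours $s$ over $W$. A visit to $s$ that begins at time $\tau$ contains $\Gamma_k$ with probability
$$g(\tau)=\sum_{i=0}^{k-1}e^{-\tau}\frac{\tau^i}{i!}\,\sigma^{k-i}.$$
Indeed, if $i$ rings precede the visit, it must outlast $k-i$ further rings. Put $g(\infty)=0$. Then $g(0)=\sigma^k$ and $\max g=\sigma^kM_k(\sigma)$. Lemmas 2 and 5 give
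$$c_s^{(k)}=\sum_{i\ge1}\mathbb E\,g(B_i),\qquad \hat c_s^{(k)}=\sum_{i\ge1}\mathbb E\,g(\hat B_i). \tag{10}$$
With $z=\tau/\sigma$, we have
$$g'(\tau)=\sigma^ke^{-\tau}\left[\theta_s\sum_{i=0}^{k-2}\frac{z^i}{i!}-\frac{z^{k-1}}{(k-1)!}\right].$$
The bracket divided by $z^{k-1}$ is non-increasing in $z$ and eventually negative. Hence $g$ increases up to some $\tau^*\ge0$ and decreases afterwards.

Let $\hat\tau\le\tau$. If $\hat\tau\ge\tau^*$, then $g(\tau)\le g(\hat\tau)$. Otherwise, $g(\hat\tau)\ge g(0)\ge g(\tau)/M_k(\sigma)$. Since $M_k(\sigma)\ge1$, both cases give
$$g(\tau)\le M_k(\sigma)\,g(\hat\tau).$$
Applying this to each term of (10) proves the bound.

**Statement 2.** Let $s$ follow only a fully stubborn agent $t$, which follows itself. Then $y_s^{(k)}=\sigma^k$. Attach a line of delay $\tau$ into $s$, with head $u$. By (9), $y_u^{(k)}\to g(\tau)$. We can thus make $y_u^{(k)}$ arbitrarily close to $\sigma^kM_k(\sigma)$.

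Add non-stubborn agents $b$ and $d$. Let $b$ follow only $d$, and let $d$ follow $b$ with weight $1-\eta$ and $u$ with weight $\eta$. Then $d$ is a non-endorser, and $y_b^{(k)}=y_u^{(k)}$.

Apply $(s,b,d)$ with $w=\zeta$. The walk from $b$ now enters the line with probability
$$\frac{(1-\zeta)\eta}{1-(1-\zeta)(1-\eta)}\le\frac\eta\zeta .$$
Otherwise it reaches $s$ at time zero. Hence $\hat y_b^{(k)}\le\sigma^k+\eta/\zeta$. Taking $\eta$ small and giving $b$ a large audience proves the statement. ∎

***Proof of Corollary 2.*** Let $W^*$ result from a set of modifications attaining $\mathrm{OPT}_N$. Let $\hat W$ result from removing the same weights and giving them all to $s$. Then $\hat W$ favours $s$ over $W^*$. By the proof of Theorem 5, the centrality under $\hat W$ is at least $\mathrm{OPT}_N/M_k(\sigma)$.

Transfers to $s$ preserve the endorsers, so by Lemma 3 those in which $d$ is an endorser can be dropped. Since $b\ne s$, the remaining transfers form a set of at most $N$ endorser modifications. This proves the inequality.

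For sharpness, take the network from statement 2 of Theorem 5, but let $d$ follow $t$ in place of $u$. The single modification $(u,b,d)$ gives
$$\hat y_b^{(k)}\ge(1-\eta/\zeta)\,y_u^{(k)} .$$
With a large audience, $\mathrm{OPT}_N$ is therefore at least $\sigma^kM_k(\sigma)-\varepsilon$, for any prescribed $\varepsilon>0$.

In this network, $s$ is its own only endorser. Endorser modifications thus leave row $s$ unchanged and create no route into the line. After any number of them, a walk from the audience reaches $s$ or $t$ at time zero. Its probability of being at $s$ at time $\Gamma_k$ is at most $\sigma^k$. Hence $\mathrm{END}_N\le\sigma^k+\varepsilon$ for a large audience, and letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] A. Shrinate, A. Seshadri, T. Tripathy, L. Behera, L. Wang, and K. H. Johansson, "Influence enhancement in opinion dynamics using edge modification: A Kron reduction-based approach," arXiv:2609.13895, 2026.

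[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, pp. 193–206, 1990.

[3] Y. Tian and L. Wang, "Opinion dynamics in social networks with stubborn agents: An issue-based perspective," *Automatica*, vol. 96, 2018, arXiv:1609.03465.

[4] C. Bernardo, L. Wang, F. Vasca, Y. Hong, G. Shi, and C. Altafini, "Achieving consensus in multilateral international negotiations: The case study of the 2015 Paris Agreement on climate change," *Science Advances*, vol. 7, 2021.

[5] L. Wang, G. Chen, C. Bernardo, Y. Hong, G. Shi, and C. Altafini, "Social power games in concatenated opinion dynamics," *IEEE Transactions on Automatic Control*, vol. 69, no. 11, pp. 7614–7629, 2024.

[6] L. Wang, Y. Xing, Y. Yi, M. Cao, and K. H. Johansson, "Adding links wisely: How an influencer seeks for leadership in opinion dynamics?" arXiv:2506.12463, 2025.

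[7] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "Modification of social dominance in social networks by selective adjustment of interpersonal weights," arXiv:1703.03166, 2017.

[8] S. Chien, C. Dwork, R. Kumar, D. R. Simon, and D. Sivakumar, "Link evolution: Analysis and algorithms," *Internet Mathematics*, vol. 1, no. 3, pp. 277–304, 2004.

[9] P. Boldi, F. Furia, and S. Vigna, "Monotonicity in undirected networks," arXiv:2207.06218, 2022.

[10] P. Boldi, F. Furia, and C. Prezioso, "Properties and expressivity of linear geometric centralities," arXiv:2506.19670, 2025.

[11] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," in *Proc. SIAM International Conference on Data Mining*, 2013, pp. 387–395.

[12] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

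[14] J. Bang-Jensen and G. Gutin, *Digraphs: Theory, Algorithms and Applications*, 2nd ed. Springer, 2009.

[15] S. E. Parsegov, A. V. Proskurnikov, R. Tempo, and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Transactions on Automatic Control*, vol. 62, no. 5, pp. 2270–2285, 2017.
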